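# Minimax Regret of Jointly Private Episodic Reinforcement Learning with Heavy-tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tabular Markov decision processes (MDPs) whose rewards have only a bounded $(1+v)$-th moment, $v\in(0,1]$, under $\epsilon$-joint differential privacy (JDP). For $S$ states, $A$ actions and $K$ episodes of length $H$, Wu et al. (2023) proved a regret bound with heavy-tail term $H(SAH/\epsilon)^{v/(1+v)}K^{1/(1+v)}$ and left the multi-step lower bound open. We improve their bound and determine the minimax regret in $S,A,H,K,\epsilon$, up to logarithms, once $K$ exceeds a polynomial in the other parameters. For $v<1$ its leading term is
$$H\left(\frac{S\min\{A,H\}}{\epsilon}+\frac{SA}{\epsilon^{v/(1+2v)}}\right)^{\frac{v}{1+v}}K^{\frac1{1+v}}.$$
Our algorithms run in polynomial time. They limit the total reward recorded from each user and hide each user's exploration from the others. Our lower bound shows that hiding the exploration helps only when there are more actions than steps.

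## 1 Introduction

When reinforcement learning (RL) is used to serve people, what the agent learns from one person shapes its recommendations to everyone else. Joint differential privacy (Kearns et al., 2014; Vietri et al., 2020) limits what those recommendations reveal. With bounded rewards, this protection costs only a lower-order term in the regret (Qiao and Wang, 2023).

With heavy-tailed rewards, privacy enters the leading term. The mean reward may be carried by a few very large observations, and a private agent cannot react strongly to any one of them. Wu et al. (2023) introduced this problem, and to our knowledge their upper bound is still the best available. Their lower bound concerns only $H=1$, and it relies on a reduction that Luu (2026) has since refuted. The correct dependence on the horizon, the actions and the privacy level was therefore unknown.

To state the answer, put $\alpha=v/(1+v)$ and
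$$\Phi_{\rm r}=H(SA/\epsilon)^\alpha K^{1-\alpha},\qquad \Phi_{\rm t}=\sqrt{SAH^3K},$$
$$\Phi=\Big(\min\{1,H/A\}^{\alpha}+\epsilon^{\alpha/(1+\alpha)}\Big)\Phi_{\rm r}+\Phi_{\rm t}+\Phi_{\rm t}^{2/3}\Phi_{\rm r}^{1/3}.$$
For $v<1$ and large $K$, $\Phi$ has the order displayed in the abstract. We make three contributions.

1. We give a private value-iteration algorithm that improves the heavy-tail term of Wu et al. by $H^\alpha$ and their transition term by $\sqrt H$. It keeps their lower-order term and allows arbitrary initial states.

2. For i.i.d. initial states, we add hidden exploration and a private policy selection step. This reduces the regret to $\tilde O(\Phi)$ plus a lower-order term. The result can be polynomially smaller than the previously stated lower bound.

3. We prove that every $\epsilon$-JDP agent has regret $\tilde\Omega(\Phi)$. The main new tool is a counting argument for multi-step episodes, which produces the factor $\min\{A,H\}$.

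Table 1 compares the bounds. Related work and all proofs are in the Appendix.

| Rewards | Reference | Upper bound | Lower bound |
|---|---|---|---|
| Bounded | Qiao and Wang (2023) | $\Phi_{\rm t}+S^2AH^3/\epsilon$ | $\Phi_{\rm t}$ (non-private) |
| Heavy-tailed | Wu et al. (2023) | $H^\alpha\Phi_{\rm r}+\sqrt H\,\Phi_{\rm t}+S^2AH^3/\epsilon$ | $H=1$ only; see Remark 3 |
| Heavy-tailed | **Theorems 2 and 5** | $\Phi_{\rm r}+\Phi_{\rm t}+S^2AH^3/\epsilon$ | $\Phi_{\rm r}+\Phi_{\rm t}$ if $A\le H$ |
| Heavy-tailed | **Theorems 4 and 5** | $\Phi+S^2A^2H^4/\epsilon$ | $\Phi$ |

*Table 1: Regret under $\epsilon$-JDP, omitting logarithms, when the $(1+v)$-th moments are at most 1.*

## 2 Preliminaries

### 2.1 MDPs with Heavy-tailed Rewards

Write $x=(h,s,a)$ for a step, state and action. At $x$, the reward $X$ and the next state are drawn from an unknown joint law. The mean reward is $r(x)$, the transition law is $P(\cdot|x)$, and $\mathbb E|X|^{1+v}\le u$ for known $u$ and $v$.

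We take $u=1$; for general $u$, multiply all regret bounds by $u^{1/(1+v)}$. In the upper bounds we also assume $r(x)\in[0,1]$. Replacing $X$ by $(1+X)/2$ achieves this, preserves the moment bound and halves the regret.

Let $V_h^\pi,V_h^*,Q_h^*$ be the usual value functions, and let $\pi^*$ be a deterministic optimal policy. If episode $k$ starts at $s_1^k$ and uses policy $\pi^k$, the regret is
$$\mathrm{Reg}=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$
Throughout, $\epsilon,\delta\in(0,1]$ and $\iota=C_0\log(2SAHK/\delta)$. The constants $C_0,C_1$ are sufficiently large and absolute, and $\tilde O$ hides powers of $\iota$.

### 2.2 JDP in Episodic Reinforcement Learning

Each episode belongs to one user. As in Vietri et al. (2020) and Qiao and Wang (2023), a user is a tree of depth $H$. It lists her initial state and her reward and state responses to every sequence of actions.

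**Definition 1.** An agent is $\epsilon$-JDP if, for every $k$ and all user sequences $U,U'$ that differ only in user $k$, the actions $a^{-k}$ given to the other users satisfy $\mathbb P_U(a^{-k}\in\mathcal E)\le e^\epsilon\,\mathbb P_{U'}(a^{-k}\in\mathcal E)$ for every set $\mathcal E$.

Privacy must hold for all users, including those who follow no MDP.

## 3 Private Value-iteration with an Episode Budget

If each reward is truncated at $B$, one user can contribute $HB$ to the reward sums. In an MDP, however, an episode rarely contains even one large reward. We therefore give the whole episode a single budget.

**Recording rule.** Let $Y_h$ be the reward at step $h$, clipped to $[-B,B]$. Step $h$ is *recorded* if $\sum_{i<h}|Y_i|\le B$.

**Lemma 1.** The recorded rewards of any user have total absolute value at most $2B$. In an MDP with $B\ge2H$, for any policy and initial state, the probability that some step is unrecorded is at most $\rho:=4HB^{-1-v}$.

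We describe a stage of $n$ episodes in which each user is *active* with probability $\gamma\in[\epsilon,1]$. Only active users are recorded. This section needs only $\gamma=1$. Put
$$m=\gamma n,\qquad \epsilon_0=\frac{\epsilon}{10\gamma},\qquad E=\frac{4\iota^3H}{\epsilon_0}.$$
For a parameter $M\ge C_1SE$ and $\eta\in[\epsilon_0,1]$, define
$$B(\eta)=\max\Big\{2H,\Big(\frac{\eta m}{SA}\Big)^{1-\alpha}\Big\},\qquad \lambda(\eta)=C_1\Big(HM+\frac{\iota^3B(\eta)}{\eta}+\sqrt{\frac{Hm}{SA}}\Big).\tag{1}$$

**Private counts.** Let $N(x)$, $N(x,s')$ and $R(x)$ be the visit counts, transition counts and clipped reward sums over recorded steps. We use the tree mechanism (Dwork et al., 2010; Chan et al., 2011). For every dyadic interval of the $n$ episodes, it releases the increments plus independent Laplace noise. The noise scale is $4\iota H/\epsilon_0$ for counts and $4\iota B/\epsilon_0$ for rewards. Each noisy running total is a sum of at most $\iota$ releases.

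Let $\tilde R$ be the noisy reward total. For each count, let $\tilde N$ be $E$ plus its largest noisy total so far, including the initial total 0. Thus $\tilde N$ is positive and nondecreasing. With $\tilde N(h,s)=\sum_a\tilde N(h,s,a)$, set
$$\hat r(x)=\frac{\tilde R(x)}{\tilde N(x)},\quad \hat P(s'|x)=\frac{\tilde N(x,s')}{\sum_{s''}\tilde N(x,s'')},\quad \kappa(x)=\min\Big\{1,\frac M{\tilde N(x)}+\frac{AM}{\tilde N(h,s)}\Big\}.\tag{2}$$

**Algorithm 1: Explore$(n,\gamma,M,\pi^\circ)$**

1. Set $B=B(\epsilon_0)$, $\lambda=\lambda(\epsilon_0)$ and $L=\lambda/M$. Start new counters.
2. For $k=1,\dots,n$:
   - Compute (2). Starting from $V_{H+1}=0$, compute
   $$Q(x)=(1-\kappa(x))\big(\hat r(x)+\hat PV_{h+1}(x)\big)+L\kappa(x),\qquad V_h(s)=\max_aQ(h,s,a).$$
   Let $\hat\pi^k$ be the greedy policy.
   - Toss an independent secret coin. With probability $\gamma$, play $\hat\pi^k$ and apply the recording rule. Otherwise play $\pi^\circ$ and feed zeros to the counters.
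3. Return the final $\tilde N,\hat P,\kappa$.

**Theorem 1.** Algorithm 1 is $\epsilon$-JDP.

**Theorem 2 (Regret of private value-iteration).** Take $n=K$, $\gamma=1$ and $M=C_1SE$. For arbitrary initial states, with probability at least $1-\delta$,
$$\mathrm{Reg}=\tilde O\left(\sqrt{SAH^3K}+\frac{S^2AH^3}{\epsilon}+H\Big(\frac{SA}{\epsilon}\Big)^{\frac v{1+v}}K^{\frac1{1+v}}\right).$$

**Remark 1.** After substituting $T=KH$, Theorem 2 of Wu et al. (2023) reads
$$\tilde O\big(\sqrt{SAH^4K}+S^2AH^3/\epsilon+H(SAH/\epsilon)^\alpha K^{1-\alpha}\big).$$
Our first and third terms are smaller, and the second is unchanged. When $A\le H$ we have $\Phi\asymp\Phi_{\rm r}+\Phi_{\rm t}$, so Theorem 5 shows that both improved terms are optimal.

## 4 Private Policy Selection with Hidden Exploration

Suppose now that $A>H$ and that initial states are i.i.d. from an unknown law. Following an idea of Luu (2026) for bounded bandits, we let most users play an incumbent policy while a secret fraction explores. The incumbent is updated by releasing a choice of action, without the estimates behind it.

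To do this in an MDP at the optimal rate, we need a randomized Markov policy that has low regret and covers $\pi^*$. The action frequencies of Algorithm 1 provide one.

**Algorithm 2: Explore-and-Select**

Set $\gamma=\min\{1,\max\{\epsilon^{\alpha/(1+\alpha)},(\Phi_{\rm t}/\Phi_{\rm r})^{2/3}\}\}$ and $M=C_1SAHE$. Choose any policy $\pi^\circ$. For $n=1,2,4,\dots$, until $K$ episodes have been played:

1. Run Explore$(n,\gamma,M,\pi^\circ)$ to obtain $\tilde N,\hat P,\kappa$. Put $\beta_h(a|s)=\tilde N(h,s,a)/\tilde N(h,s)$.
2. Set $\epsilon_1=\min\{1,A\epsilon_0/H\}$, $B'=B(\epsilon_1)$, $\lambda'=\lambda(\epsilon_1)$ and $L'=\lambda'/M$.
3. Serve $n$ further users. Each is secretly active with probability $\gamma$. An active user follows $\beta$ with fresh secret action draws and is recorded with budget $B'$. The others follow $\pi^\circ$. Call the resulting totals $N'(x)$ and $R'(x)$.
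4. Release $\tilde N'(x)=N'(x)+E+\mathrm{Lap}(H/\epsilon_0)$. Compute, without releasing it,
$$\hat r'(x)=R'(x)\big/\max\{\tilde N'(x),\tilde N(x)/24\}.$$
5. Put $V_{H+1}=0$ and $b(x)=L'\kappa(x)/(4\iota)$. For $h=H,\dots,1$ and each $s$, compute
$$Q(x)=(1-\kappa(x))\big(\hat r'(x)+\hat PV_{h+1}(x)\big)-L'\kappa(x).$$
Using independent noise, release
$$\pi_h(s)=\arg\max_a\{Q(x)-L'\kappa(x)/2+\mathrm{Lap}(b(x))\},\qquad V_h(s)=Q(x^\pi)+\mathrm{Lap}(b(x^\pi)),$$
where $x^\pi=(h,s,\pi_h(s))$.
6. Set $\pi^\circ=\pi$.

**Theorem 3.** Algorithm 2 is $\epsilon$-JDP.

**Theorem 4 (Regret with hidden exploration).** Suppose the initial states are i.i.d. Use Algorithm 2 if $A>H$, and the algorithm of Theorem 2 otherwise. With probability at least $1-\delta$,
$$\mathrm{Reg}=\tilde O\big(\Phi+S^2A^2H^4/\epsilon\big).$$

**Remark 2.** For bounded bandits, the benefit of hidden exploration disappears once $K\ge A/\epsilon^2$ (Luu, 2026). Here it affects the leading term. For $v<1$ and small $\epsilon$, that term improves on Wu et al. (2023) by the factor $\max\{A,H\}^\alpha$.

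## 5 Lower Bounds

All instances below have i.i.d. initial states, and $c,C$ denote positive absolute constants.

### 5.1 The Cost of Selecting Actions

In the first family, states are uniform and independent of the actions. Each step-state pair has one special action, which occasionally pays a large reward. An agent that has not learned these actions plays about $H/A$ of them per episode. A user who pays at the first special action she meets can thus imitate about $\min\{A,H\}$ steps of the environment at once.

**Proposition 1.** If $A\ge2$ and $K\ge CSH/\epsilon$, every $\epsilon$-JDP agent has, on some MDP,
$$\mathbb E\,\mathrm{Reg}\ge cH\Big(\frac{S\min\{A,H\}}{\epsilon\log K}\Big)^\alpha K^{1-\alpha}.$$

### 5.2 The Cost of Exploration

In the second family, a random half of the actions is good, and privacy prevents the agent from acting on which half it is. One good action may be slightly better than all the others. Searching for it forces the agent to play bad actions too.

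**Proposition 2.** If $S\ge3$, $A\ge2$ and $K\ge CSAH/\epsilon$, every $\epsilon$-JDP agent has, on some MDP,
$$\mathbb E\,\mathrm{Reg}\ge c\big(\epsilon^{\alpha/(1+\alpha)}\Phi_{\rm r}+\Phi_{\rm t}+\Phi_{\rm t}^{2/3}\Phi_{\rm r}^{1/3}\big).$$

**Theorem 5 (Minimax regret under JDP).** Let $S\ge3$, $A\ge2$ and $v\in(0,1]$. If $K\ge CSAH/\epsilon$, every $\epsilon$-JDP agent has expected regret at least $c\Phi/(\log K)^\alpha$ on some MDP. If $K\ge CS^3A^3H^5/\epsilon^2$, the minimax expected regret over MDPs with i.i.d. initial states is $\tilde\Theta(\Phi)$.

**Remark 3.** Theorem 8 of Wu et al. (2023) states the lower bound $\Omega((SA/\epsilon)^\alpha K^{1-\alpha})$ for $H=1$. It cannot hold with a constant uniform in $A$ and $\epsilon$. For fixed $S$, $v=1$, $\epsilon=1/A$ and $K=A^6$, it gives $\Omega(A^4)$, whereas Theorem 4 gives $\tilde O(A^{11/3})$. Its proof uses Lemma 9 of Vietri et al. (2020), which Luu (2026, Proposition 2) refuted. Their bandit lower bound under ordinary DP does not use that lemma.

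## 6 Conclusion and Future Work

We found the minimax regret of heavy-tailed tabular RL under pure JDP, up to logarithms and after a polynomial number of episodes. Several questions remain. We do not claim that the additive terms in Theorems 2 and 4 are optimal. For $A>H$, we do not know whether $\Phi$ is attainable with adversarial initial states. Approximate privacy, local privacy and unknown moment parameters are not treated here.

# Appendix

## A Related Work and Challenges

Reward truncation was used for bandits by Bubeck et al. (2013), for MDPs by Zhuang and Sui (2021), and under privacy by Tao et al. (2022) and Wu et al. (2023). Capping a person's total contribution is familiar from user-level privacy (Amin et al., 2019). The non-private lower bound $\Phi_{\rm t}$ is known (Domingues et al., 2021).

The closest work in technique is Luu (2026), which finds the JDP minimax regret of bandits with bounded rewards. Three ideas used here appear there:

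- subsampled exploration around an incumbent, building on amplification by subsampling (Balle et al., 2018);
- stronger privacy for selecting one action when the trial action is hidden;
- an exploration lower bound that uses a fixed good arm and omits the plays of modified users.

Proposition 2 extends the last idea to heavy tails and unknown transitions. Luu also selects actions backwards in bounded MDPs, with a sample bound whose privacy term scales as $S^4H^5$.

Our planner combines a bonus of order $1/N$ (Ménard et al., 2021; Lee and Oh, 2025) with a fictitious rewarding exit (Szita and Lőrincz, 2008). The variance step in Lemma 7 follows the quasi-optimism idea of Lee and Oh. Lemma 4 is a Hellinger change of measure in the spirit of Foster et al. (2021). The selection step uses pessimism (Jin et al., 2021), and our use of group privacy follows the packing method (Hardt and Talwar, 2010).

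**Challenges.** First, the recording rule must not bias later steps, so we decide whether to record a step before its outcome is drawn. Second, one low-regret policy must cover both the states and the state-action pairs of $\pi^*$. This is the purpose of the two terms in $\kappa$. Third, the savings from the episode budget and from hidden actions do not multiply. To prove this, the simulation in Proposition 1 must remain exact while the agent learns the special actions in an order of its own choosing.

## B Notations and Technical Lemmas

The symbols $C$ and $\lesssim$ refer to absolute constants that do not depend on $C_1$. For nonnegative vectors, let $D(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. Then $\sqrt D$ is a metric and $D(p,q)\le\|p-q\|_1$.

**Lemma 2.** Consider at most $K$ martingale differences $Z_i$ with $|Z_i|\le b$ and total conditional variance $\mathsf V$. With probability at least $1-CKe^{-\iota}$,
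$$\Big|\sum_i Z_i\Big|\lesssim\sqrt{\iota\mathsf V}+b\iota .$$
In particular, let $N$ be a sum of adapted $[0,1]$-valued variables, and $\mu$ the sum of their conditional means. With the same probability, $(\sqrt N-\sqrt\mu)^2\lesssim\iota$. Hence $N\le2\mu+C\iota$ and $\mu\le2N+C\iota$.

*Proof.* For fixed $t\in(0,1/b]$, Freedman's inequality gives $\sum Z_i\le t\mathsf V+\iota/t$ with probability $1-e^{-\iota}$ (Beygelzimer et al., 2011, Theorem 1). Apply it to $\pm Z_i$ with $t=2^{-j}/b$ for $0\le j\le\lceil\log_2K\rceil$. For the second claim, use $\mathsf V\le\mu$. ∎

**Lemma 3.** For nonzero nonnegative vectors, $D(y/\|y\|_1,z/\|z\|_1)\le4D(y,z)/\|z\|_1$. For distributions $p,q$ and a function $f$ with values in $[0,1]$,
$$|(p-q)f|\le\tfrac13\mathrm{Var}_qf+4D(p,q),\qquad \mathrm{Var}_pf\le2\mathrm{Var}_qf+2D(p,q).$$

*Proof.* The first claim is the Euclidean inequality $\|a/\|a\|-b/\|b\|\|\le2\|a-b\|/\|b\|$ for $a=\sqrt y$ and $b=\sqrt z$.

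For the second, apply $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ to $f-qf$. Cauchy–Schwarz gives the bound $2\sqrt{D\,\mathrm{Var}_qf}+D\le\frac13\mathrm{Var}_qf+4D$.

For the third, apply $p\le2q+2(\sqrt p-\sqrt q)^2$ to $(f-qf)^2$. ∎

**Lemma 4 (Change of chain).** Let two Markov chains on a finite layered set have kernels $P,P'$ and the same initial law. At each nonterminal node $z$, suppose that
$$\min\{1,4D(P(\cdot|z),P'(\cdot|z))\}\le\kappa(z)\le1.$$
Put $\sigma_i=\prod_{j<i}(1-\kappa(z_j))$. Let $U,U'$ be the expectations of $\sum_i\sigma_i\kappa(z_i)$ under the two chains. Then $U\le6U'$ and $U'\le6U$.

Moreover, suppose a cost $c\ge0$ has expected remaining total at most 1 from every node under $P$. Then
$$\mathbb E\sum_ic(z_i)\le3\,\mathbb E'\sum_i\sigma_{i+1}c(z_i)+6U'.$$

*Proof.* Suppose $f,f'$ vanish on the terminal layer, $0\le f\le1$, and
$$f\le\kappa+(1-\kappa)(c+Pf),\qquad f'=2\kappa+(1-\kappa)(c+P'f').$$
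Let $\psi(y)=(y+y^2)/3$. On $[0,1]$ it is increasing, convex, 1-Lipschitz and at most 1. We show $f'\ge\psi(f)$ by backward induction. The induction hypothesis and Lemma 3 give
$$P'f'\ge\psi(P'f)+\tfrac13\mathrm{Var}_{P'}f\ge\psi(Pf)-4D.$$
Put $y=\min\{1,c+Pf\}$. Since $4D(1-\kappa)\le\kappa$,
$$f'\ge\kappa+(1-\kappa)\psi(y)\ge\psi(\kappa+(1-\kappa)y)\ge\psi(f).$$
Thus $f\le3f'$.

Taking $c=0$ and $f=\kappa+(1-\kappa)Pf$ gives $U\le6U'$, and the reverse bound follows by symmetry. Taking $f$ to be the expected remaining cost gives the last claim. ∎

**Lemma 5 (Noisy selection).** Fix offsets $o_a$ and scales $b_a>0$. Given scores $Q$, draw $\hat a=\arg\max_a\{Q_a-o_a+\mathrm{Lap}(b_a)\}$ and $y=Q_{\hat a}+\mathrm{Lap}(b_{\hat a})$ with independent noise. Let $\varphi_Q(\hat a,y)$ be the output density.

For each $Q$ and $\hat a$, there are weights $0\le w_a\le1/b_a$ with $\sum_aw_a\le2/b_{\hat a}$ such that
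$$|\log\varphi_{Q+te_a}(\hat a,y)-\log\varphi_Q(\hat a,y)|\le2w_a|t|\quad\text{whenever }|t|\le b_a/4.$$

*Proof.* Let $f_a,F_a$ be the density and distribution function of $\mathrm{Lap}(b_a)-o_a$. Both have $(1/b_a)$-Lipschitz logarithms. The probability of selecting $\hat a$ is
$$p(Q)=\int f_{\hat a}(z-Q_{\hat a})\prod_{a\ne\hat a}F_a(z-Q_a)\,dz,$$
so $|\partial_a\log p|\le1/b_a$ for every $a$.

For $a\ne\hat a$, let $w_a=-\partial_a\log p(Q)\ge0$. Adding a constant to all scores leaves $p$ unchanged. Hence $\sum_{a\ne\hat a}w_a=\partial_{\hat a}\log p\le1/b_{\hat a}$.

The quantity $-\partial_ap$ is the same integral with $F_a$ replaced by $f_a$. Shifting $Q_a$ by at most $b_a/4$ therefore changes each of $p$ and $-\partial_ap$ by a factor of at most $e^{1/4}$. Along this shift, $|\partial_a\log p|\le e^{1/2}w_a\le2w_a$. This proves the claim for $a\ne\hat a$.

Finally set $w_{\hat a}=1/b_{\hat a}$. Shifting $Q_{\hat a}$ changes each of $\log p$ and the log density of $y$ by at most $w_{\hat a}|t|$. ∎

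## C Proofs of Section 3

### C.1 Proof of Lemma 1

Before the last recorded step the total is at most $B$, and that step adds at most $B$.

The moment assumption gives, conditionally on the past and on the current $x$,
$$\mathbb E|Y|\le1,\qquad \mathbb EY^2\le B^{1-v},\qquad |\mathbb EY-r(x)|\le B^{-v}.\tag{3}$$
The conditional means of the $|Y_h|$ therefore sum to at most $H\le B/2$. The centered sum is a martingale with variance at most $HB^{1-v}$. Chebyshev's inequality gives $\mathbb P(\sum_h|Y_h|>B)\le4HB^{-1-v}$. ∎

### C.2 Proof of Theorem 1

Call the sequence of all noisy releases the *transcript*. Fix user $k$, and fix the data and secret draws of every other user. Given a transcript, the trajectories of these other users are determined. It thus suffices to compare transcript densities. Each such density is a product of the conditional densities of the releases.

Let $\varphi_0$ be the density when user $k$ is inactive. It does not depend on her data. If she is active, only the at most $\iota$ dyadic intervals containing $k$ are affected. In each, she changes the counts by at most $2H$ and the rewards by at most $2B$ in $\ell_1$ norm. The density is then within a factor $e^{\pm\epsilon_0}$ of $\varphi_0$, so the ratio lies in $[1-4\epsilon_0,1+4\epsilon_0]$.

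After averaging over her coin, the ratio lies in $[1-0.4\epsilon,1+0.4\epsilon]$, whatever her data are. The theorem follows because $(1+0.4\epsilon)/(1-0.4\epsilon)\le e^\epsilon$. ∎

### C.3 Proof of Theorem 2

In all regret proofs we work on the event that every Laplace variable has magnitude at most $\iota$ times its scale and that every use of Lemma 2 succeeds. The number of these events is a fixed polynomial in $SAHK$, so together they hold with probability at least $1-\delta$. On this event,
$$N\le\tilde N\le N+2E,\qquad|\tilde R-R|\le EB/H.$$

For $B=B(\eta)$ and $\lambda=\lambda(\eta)$, write $W=\lambda SAH/m$. We have $B^{1+v}\ge\eta m/(SA)$, $\lambda\ge B/\eta$ and $\lambda^2\ge Hm/(SA)$. Therefore
$$HB^{-v}\le W,\qquad H^2/\lambda\le W,\qquad m\rho\le4SAH/\eta\le SAE.\tag{4}$$
Since $1/\eta\le M$, definition (1) also gives
$$SAH\lambda(\eta)=\tilde O\big(SAH^2M+H(SA/\eta)^\alpha m^{1-\alpha}+\sqrt{SAH^3m}\big).\tag{5}$$

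**Lemma 6 (Concentration of private estimates).** At every time in Algorithm 1, and for every $x$ with $\kappa(x)<1$,
$$\begin{aligned}
D(P(\cdot|x),\hat P(\cdot|x))&\le\kappa(x)/4,\\
|\hat r(x)-r(x)|&\le2B^{-v}+L\kappa(x)/8,\\
|(\hat P-P)V^*_{h+1}(x)|&\le\tau\,\mathrm{Var}_{\hat P(\cdot|x)}V^*_{h+1}+L\kappa(x)/8,
\end{aligned}\tag{6}$$
where $\tau=C\iota/\lambda\le1/(8H)$. The first and third bounds hold for any $\lambda\ge C_1HM$, with $L=\lambda/M$.

*Proof.* Write $N=N(x)$ and $\tilde N=\tilde N(x)$. As $\kappa(x)<1$, we have $\tilde N>M$. Hence $N\ge\tilde N/2$, $\kappa(x)\ge M/\tilde N$ and $L\kappa(x)\ge\lambda/\tilde N$. Whether a step is recorded is decided before its outcome is drawn, so Lemma 2 applies to the recorded outcomes at $x$.

Lemma 2 and the noise bound give $D(\tilde N(x,\cdot),NP(\cdot|x))\lesssim SE$. By Lemma 3, $D(P,\hat P)\lesssim SE/\tilde N$. The first bound follows from $M\ge C_1SE$.

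By (3) and Lemma 2,
$$|R(x)-Nr(x)|\le NB^{-v}+C\sqrt{\iota NB^{1-v}}+CB\iota\le2NB^{-v}+CB\iota.\tag{7}$$
Noise adds at most $EB/H+2E$. Thus $|\tilde R(x)-\tilde Nr(x)|\le2\tilde NB^{-v}+\lambda/8$, which is the second bound.

The $\ell_1$ distance from $\hat P$ to the empirical transition law is at most $4SE/N$. Apply Lemma 2 to $V^*_{h+1}$, and then the variance bound of Lemma 3. This gives
$$|(\hat P-P)V^*_{h+1}|\lesssim\sqrt{\iota\,\mathrm{Var}_{\hat P}V^*_{h+1}/\tilde N}+HSE/\tilde N.$$
By AM–GM, the first term contributes at most $\tau\mathrm{Var}_{\hat P}V^*_{h+1}+\lambda/(16\tilde N)$. The second contributes at most $\lambda/(16\tilde N)$. ∎

Let $g(x)=V_h^*(s)-Q_h^*(s,a)$ and $\sigma_h=\prod_{i<h}(1-\kappa(x_i))$. Fix an initial law, over which $V_1^*$ is also averaged. Write $\mathbb E_\pi$ and $\hat{\mathbb E}_\pi$ for expectations under $P$ and $\hat P$, and define
$$G^\pi=\mathbb E_\pi\sum_hg(x_h),\qquad U^\pi=\mathbb E_\pi\sum_h\sigma_h\kappa(x_h),$$
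$$\hat G^\pi=\hat{\mathbb E}_\pi\sum_h\sigma_{h+1}g(x_h),\qquad\hat U^\pi=\hat{\mathbb E}_\pi\sum_h\sigma_h\kappa(x_h),\qquad\hat J^\pi=\hat{\mathbb E}_\pi\sum_h\sigma_{h+1}\hat r(x_h).$$
Here $G^\pi$ is the suboptimality of $\pi$. The quantity $U^\pi$ is the probability of exiting if each step exits with probability $\kappa(x_h)$. A superscript $*$ stands for $\pi^*$.

**Lemma 7.** Suppose (6) holds with $B,\lambda$ as in (1). Then every deterministic policy $\pi$ satisfies
$$|\hat J^\pi-V_1^*+\hat G^\pi|\le\tfrac13\hat G^\pi+\tfrac12L\hat U^\pi+C\iota W,\tag{8}$$
$$U^\pi\le6\hat U^\pi,\qquad\hat U^\pi\le6U^\pi,\qquad G^\pi\le3\hat G^\pi+6H\hat U^\pi.\tag{9}$$

*Proof.* Statement (9) is Lemma 4 with cost $g/H$. For (8), telescoping $\sigma_hV_h^*(s_h)$ gives
$$\hat J^\pi-V_1^*+\hat G^\pi=\hat{\mathbb E}_\pi\sum_h\sigma_{h+1}\big[\hat r-r+(\hat P-P)V^*_{h+1}\big](x_h)-\hat{\mathbb E}_\pi\sum_h\sigma_h\kappa(x_h)V_h^*(s_h).$$
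The last sum lies in $[0,H\hat U^\pi]$. In the first sum, only steps with $\kappa(x_h)<1$ contribute.

For such an $x$, put $e=|(\hat P-P)V^*_{h+1}(x)|$ and $\Lambda(x)=\hat P(V^*_{h+1})^2(x)-V_h^*(s)^2$. Since $V_h^*(s)-\hat PV^*_{h+1}(x)\le1+g+e$,
$$\mathrm{Var}_{\hat P}V^*_{h+1}\le\Lambda+2H(1+g+e).$$
Insert this in (6) and use $2H\tau\le1/4$ to obtain
$$e\le g/3+\tfrac43\tau(\Lambda+2H)+L\kappa/6.$$
Telescoping $\sigma_hV_h^*(s_h)^2$ shows that $\hat{\mathbb E}_\pi\sum_h\sigma_{h+1}\Lambda(x_h)\le H^2\hat U^\pi\le H^2$. The left side of (8) is therefore at most
$$\hat G^\pi/3+(L/8+L/6+H)\hat U^\pi+2HB^{-v}+4\tau H^2.$$
Now use $L\ge8H$ and (4). ∎

In the next lemma, a subscript $k$ refers to the estimates before episode $k$ and to that episode's initial law. For arbitrary initial states, this law is the point mass at $s_1^k$, and we include $s_1^k$ in the past. For i.i.d. initial states, it is their common law.

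**Lemma 8 (Regret and coverage).** In Algorithm 1,
$$\gamma\sum_{k=1}^n\big(G_k^{\hat\pi^k}+LU_k^*\big)\lesssim\iota\lambda SAH.$$
For i.i.d. initial states, the final $\kappa$ satisfies $U^*\lesssim\iota MSAH/m$.

*Proof.* The policy $\pi=\hat\pi^k$ maximizes $\hat J^\pi+L\hat U^\pi$. Apply (8) to $\pi$ and to $\pi^*$, for which $\hat G^*=0$. This gives
$$\tfrac23\hat G^\pi+\tfrac12L\hat U^*\le\tfrac32L\hat U^\pi+C\iota W.$$
By (9),
$$G_k^{\hat\pi^k}+LU_k^*\lesssim LU_k^{\hat\pi^k}+\iota W.\tag{10}$$

Let $Z_k=\min\{1,\sum_{h\text{ recorded}}\kappa_k(x_h^k)\}$. By Lemma 1, its conditional mean is at least $\gamma(U_k^{\hat\pi^k}-\rho)$. Since $\tilde N\ge N$,
$$\sum_kZ_k\le\sum_x\Big(1+\sum_{i=1}^n\frac Mi\Big)+\sum_{h,s}\Big(1+\sum_{i=1}^n\frac{AM}i\Big)\lesssim\iota MSAH.$$
Lemma 2 and (4) now give $\gamma\sum_kU_k^{\hat\pi^k}\lesssim\iota MSAH$. Summing (10) proves the first claim.

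The function $\kappa_k$ is nonincreasing in $k$. With a common initial law, the final $U^*$ is thus at most every $U_k^*$. This proves the second claim. ∎

*Proof of Theorem 2.* For $\gamma=1$, the regret equals $\sum_kG_k^{\hat\pi^k}$. Apply Lemma 8 and (5) with $m=K$, $\eta=\epsilon/10$ and $M=\tilde O(SH/\epsilon)$. ∎

## D Proofs of Section 4

Throughout this appendix $A>H$, so $\epsilon_0\le\epsilon_1\le1$.

### D.1 Proof of Theorem 3

We follow Appendix C.2, adding the releases of steps 4 and 5 to the transcript. That argument already covers users served in step 1. For a user served in step 3, it suffices to bound the density ratio between being active and being inactive. We show that this ratio, averaged over her action draws, lies in $[1-4\epsilon_0,1+4\epsilon_0]$.

Fix the transcript and the other users' data and draws. This fixes $\tilde N'$, $\kappa$, $\beta$ and every $V_h$. At each $(h,s)$, apply Lemma 5 to the scores computed without her and to the released action. The resulting weights $w(x)$ do not depend on her draws.

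If she is active, the density of step 4 changes by a factor within $e^{\pm\epsilon_0}$. In step 5 she shifts at most one score per layer, namely $Q(x_h)$, by some $t_h$. We have $t_h=0$ if the step is unrecorded or $\kappa(x_h)=1$. Otherwise,
$$|t_h|\le\frac{24|Y_h|}{\tilde N(x_h)},\qquad b(x_h)\ge\frac{\lambda'}{4\iota\tilde N(x_h)}.$$
By Lemma 1, $\sum_h|t_h|/b(x_h)\le192\iota B'/\lambda'\le1/4$. So Lemma 5 applies, and the log density of step 5 changes by at most
$$Z:=2\sum_hw(x_h)|t_h|\le1/2.$$

Next we bound $\mathbb EZ$. Condition on her trajectory up to $s_h=s$. If every action there has $\kappa=1$, then $t_h=0$. Otherwise every action there has $\kappa\ge AM/\tilde N(h,s)$, and hence
$$\sum_aw(h,s,a)\le\frac{8\iota\tilde N(h,s)}{A\lambda'}.$$
Her next action is a fresh draw from $\beta$. The conditional mean of $w(x_h)|t_h|$ is therefore at most
$$\sum_a\frac{\tilde N(x)}{\tilde N(h,s)}\,w(x)\,\frac{24B'}{\tilde N(x)}\le\frac{192\iota B'}{A\lambda'}.$$
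Thus $\mathbb EZ\le384H\epsilon_1/(C_1A)\le\epsilon_0$.

The averaged ratio lies between $e^{-\epsilon_0}(1-\epsilon_0)$ and $e^{\epsilon_0}(1+2\epsilon_0)$. Both are within $4\epsilon_0$ of 1, because $\epsilon_0\le1/10$. ∎

### D.2 Proof of Theorem 4

Fix one iteration of Algorithm 2.

**Lemma 9 (The policy $\beta$).** We have $mG^\beta\lesssim\iota\lambda SAH$. Moreover, $N'(x)\ge\tilde N(x)/24$ whenever $\kappa(x)<1$.

*Proof.* Let $d^\pi(x)$ be the true probability that $\pi$ visits $x$. Put $\bar d=\frac1n\sum_kd^{\hat\pi^k}$ and $\bar\beta_h(a|s)=\bar d(h,s,a)/\bar d(h,s)$, with $\bar\beta=\beta$ where $\bar d(h,s)=0$. The flow equations are linear, so induction on $h$ gives $d^{\bar\beta}=\bar d$. By Lemma 8, $mG^{\bar\beta}\lesssim\iota\lambda SAH$.

Let $\mu(x)$ be the sum, over the episodes of step 1, of the conditional probabilities of recording a visit to $x$. By Lemma 1 and (4), $\|\mu-m\bar d\|_1\le Hm\rho\le SAHE$. Combining this with Lemma 2 and the noise bound gives
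$$\sum_x\Big(\sqrt{\tilde N(x)}-\sqrt{m\bar d(x)}\Big)^2\lesssim SAHE.$$
By Lemma 3,
$$\chi:=\sum_{h,s}\bar d(h,s)\,D\big(\beta_h(\cdot|s),\bar\beta_h(\cdot|s)\big)\lesssim SAHE/m.$$

View $\beta$ and $\bar\beta$ as chains that alternate between nodes $(h,s)$ and $(h,s,a)$. Their kernels differ only at state nodes. Apply Lemma 4 with exit probabilities $\min\{1,4D\}$. The total exit probability is at most $4\chi$ under $\bar\beta$, and so at most $24\chi$ under $\beta$. Using first the cost $g/H$ and then the indicator of $x$, we get
$$G^\beta\le3G^{\bar\beta}+24H\chi,\qquad\bar d(x)\le3d^\beta(x)+144\chi.$$
The first claim follows, since $mH\chi\lesssim HM\le\lambda$.

For the second claim, Lemma 2 gives $\tilde N(x)\le2m\bar d(x)+CE$. Lemmas 1 and 2, with (4) for $B'$, give $md^\beta(x)\le2N'(x)+C\iota+SAE$. Hence
$$\tilde N(x)\le12N'(x)+CSAHE\le12N'(x)+M/2.$$
If $\kappa(x)<1$ then $\tilde N(x)>M$, and the claim follows. ∎

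**Lemma 10 (The selected policy).** The policy $\pi$ from step 5 satisfies $G^\pi\lesssim\iota W'$, where $W'=\lambda'SAH/m$.

*Proof.* If $\kappa(x)<1$, Lemma 9 gives $\tilde N'(x)\ge N'(x)\ge\tilde N(x)/24$. Applying (7) to the data of step 3,
$$|\hat r'(x)-r(x)|\le2(B')^{-v}+\frac{C(B'\iota+E)}{\tilde N(x)}\le2(B')^{-v}+L'\kappa(x)/8.$$
So (6), and with it Lemma 7, holds for $\hat r',B',\lambda',L'$. Below, $\hat J$ is defined using $\hat r'$.

Each noise variable at $x$ has magnitude at most $L'\kappa(x)/4$. Hence $V_h(s)$ is at least the noisy score of the selected action. That score is at least the noisy score of $x^*=(h,s,\pi_h^*(s))$. It follows that
$$Q(x^*)-\tfrac34L'\kappa(x^*)\le V_h(s)\le Q(x^\pi)+\tfrac14L'\kappa(x^\pi).$$
Backward induction, followed by averaging over the initial state, gives
$$\hat J^*-\tfrac74L'\hat U^*\le V_1\le\hat J^\pi-\tfrac34L'\hat U^\pi.$$
By (8),
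$$\tfrac23\hat G^\pi+\tfrac14L'\hat U^\pi\le\tfrac94L'\hat U^*+C\iota W'.$$
Now (9) and Lemma 8 yield $G^\pi\lesssim L'U^*+\iota W'\lesssim\iota W'$. ∎

*Proof of Theorem 4.* For $A\le H$, apply Theorem 2. For $A>H$, there are at most $\iota$ iterations, each with $n\le K$. Regret terms are nonnegative, so we may analyze the last iteration as if it were completed. By Lemma 2, it suffices to bound the sum of the conditional expected regrets.

The first iteration costs at most $2H$. In a later iteration, the active users cost $O(\iota\lambda SAH)$ by Lemmas 8 and 9. The inactive users follow the policy selected in the previous iteration, which was half as long. By Lemma 10 they cost $O(\iota\lambda'SAH/\gamma)$, with $\lambda'$ taken from that iteration.

Apply (5) with $m\le\gamma K$, and note that
$$M/\gamma=\tilde O(SAH^2/\epsilon),\qquad\epsilon/(\gamma\epsilon_1)=\max\{\epsilon/\gamma,10H/A\}.$$
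The total is
$$\tilde O\left(\frac{S^2A^2H^4}{\epsilon}+\Big[\gamma+\Big(\frac\epsilon\gamma\Big)^\alpha+\Big(\frac HA\Big)^\alpha\Big]\Phi_{\rm r}+\frac{\Phi_{\rm t}}{\sqrt\gamma}\right).$$
Our choice of $\gamma$ gives
$$(\epsilon/\gamma)^\alpha\le\epsilon^{\frac{\alpha}{1+\alpha}},\qquad \gamma\Phi_{\rm r}\le\epsilon^{\frac{\alpha}{1+\alpha}}\Phi_{\rm r}+\Phi_{\rm t}^{2/3}\Phi_{\rm r}^{1/3},\qquad \Phi_{\rm t}/\sqrt\gamma\le\Phi_{\rm t}+\Phi_{\rm t}^{2/3}\Phi_{\rm r}^{1/3}.$$
This proves the theorem. ∎

## E Proofs of Section 5

Auxiliary symbols in this appendix are defined afresh. For a set $I$ of users, call the users outside $I$ *observers*.

**Lemma 11 (Group privacy).** Fix $I$. Consider two rules that choose each user's tree from the actions given to earlier observers. Suppose the rules agree on all observers. For an $\epsilon$-JDP agent, the probabilities of any event about the observers' actions under the two rules differ by a factor of at most $e^{\epsilon|I|}$.

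*Proof.* Fix a value $\mathbf a$ of all observers' actions. Each rule, evaluated at $\mathbf a$, gives a fixed user sequence. For any random seed of the agent, the adaptive and fixed runs coincide until an observer's actions depart from $\mathbf a$. So $\mathbf a$ has the same probability in both runs.

The two fixed sequences differ only inside $I$. Change those users one at a time, apply Definition 1 at each change, and sum over $\mathbf a$. ∎

### E.1 Proof of Proposition 1

**Instances.** All states are independent and uniform. Call the $d=SH$ pairs $c=(h,s)$ *cells*, and draw $\theta\in[A]^d$ uniformly. Playing $\theta_c$ at $c$ is a *hit*. A hit pays $p^{\alpha-1}$ with probability $p$, and all other rewards are zero. The moment condition holds, and each miss costs $p^\alpha$. Set
$$q=\begin{cases}H,&A<64,\\ \lceil64eH/A+\log_2K\rceil,&A\ge64,\end{cases}\qquad p=\frac{10^{-4}d}{\epsilon Kq}.$$
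Then $p\gtrsim S\min\{A,H\}/(\epsilon K\log K)$. It suffices to show that the expected number of misses is $\Omega(KH)$.

**Generating the users.** Draw all states in advance, and let $n_c$ be the total number of visits to $c$. Give user $k$ independent Bernoulli$(p)$ coins $\xi_{k,1},\dots,\xi_{k,q}$ and $\zeta_{k,1},\dots,\zeta_{k,H}$. Let $I$ be the set of users with some $\xi_{k,j}=1$. This set does not depend on $\theta$, and $\mathbb E|I|\le10^{-4}d/\epsilon$.

We maintain a set of *open* cells, initially empty. A hit at a cell that is not open is *fresh*. For $j\le q$, user $k$ pays for her $j$-th fresh hit if $\xi_{k,j}=1$. She pays for any other hit, at step $h$, if $\zeta_{k,h}=1$.

If $A<64$, no cell is ever opened. If $A\ge64$, apply two rules in order after each observer's episode:

- **(a)** If she had more than $q$ fresh hits, open all the cells of those hits.
- **(b)** Open any remaining cell $c$ that observers have hit more than $32n_c/A$ times.

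Given the states, each hit uses a coin that is independent of all earlier payments and of the choice of that coin. The interaction therefore has exactly the law of the MDP $\theta$. Once $\theta$, the states and the coins are fixed, each user is a tree determined by the actions of earlier observers.

In the *reference run*, the users in $I$ keep their states but pay nothing. Observers follow the same rules as before. Call $c$ *solved* if observers hit it more than $n_c/2$ times. Let $\mathcal E$ be the event that more than $3d/4$ cells are solved.

**Claim.** Fix the states, the coins and the agent's seed. In the reference run, $\mathcal E$ holds for at most a fraction $e^{-d/8}$ of all $\theta$.

If $A<64$, nobody pays, so the run does not depend on $\theta$. At each cell, at most one action is played more than $n_c/2$ times. Cells are thus solved independently, each with probability at most $1/2$. Hoeffding's inequality gives the claim.

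If $A\ge64$, every solved cell is open at the end. Describe $\theta$ by four items:

1. a label for each cell: never opened, opened by (a), or opened by (b);
2. the value $\theta_c$ at each cell that is never opened;
3. the list of episodes in which (a) applied, each with the set of steps of its fresh hits;
4. for each cell opened by (b), the rank of $\theta_c$ in the order in which actions at $c$ exceed $32n_c/A$ plays by observers.

This description determines $\theta$. To see this, replay the run while keeping track of the open cells and their values of $\theta$. Users in $I$ pay nothing. An unlisted observer has at most $q$ fresh hits, all unpaid, so she pays only at open cells, where $\theta$ is known. For a listed observer we also know which steps are fresh hits, and hence all her payments. Her actions at those steps reveal the corresponding $\theta_c$. After each episode, the ranks identify the cells opened by (b) and their values.

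We now count descriptions. Put $y=32/A$, and let the size of a list in item 3 be its total number of steps. For $j>q$ we have $\binom Hjy^j\le(eHy/j)^j\le2^{-j}$. Hence
$$\sum_{\text{lists}}y^{\text{size}}\le\Big(1+\sum_{j>q}\binom Hjy^j\Big)^K\le\exp(K2^{-q})\le e.$$
So there are at most $e(A/32)^i$ lists of size $i$. The size of the list equals the number of cells labeled (a). Each rank in item 4 has at most $A/32$ possible values.

A labeling with $j$ open cells therefore accounts for at most $eA^d32^{-j}$ values of $\theta$. The fraction of $\theta$ with $j>3d/4$ is at most $e\cdot3^d\cdot32^{-3d/4}\le e^{-d/8}$. This proves the claim.

**Conclusion.** Condition on $\theta$, the states and the coins, and apply Lemma 11. Averaging and using the claim, the true run satisfies
$$\mathbb P(\mathcal E)\le\mathbb P\Big(|I|>\frac d{16\epsilon}\Big)+e^{d/16}e^{-d/8}\le0.0016+e^{-1/16}\le0.95.$$
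Outside $\mathcal E$, at least $d/4$ cells are unsolved. The number of misses is then at least
$$\sum_{c\text{ unsolved}}\frac{n_c}2-H|I|\ \ge\ \frac{KH}8-\frac12\sum_c\Big|n_c-\frac KS\Big|-H|I|.$$
Since $\mathbb E|n_c-K/S|\le\sqrt{K/S}$, the expected number of misses is at least
$$KH/160-H\sqrt{SK}/2-10^{-4}SH^2/\epsilon.$$
This is $\Omega(KH)$ for $K\ge CSH/\epsilon$. ∎

### E.2 Proof of Proposition 2

**Instances.** There are $S-2$ live states and two absorbing states $+$ and $-$, which pay 1 and 0 per step. The initial state is a uniform live state. From a live state, the next state is again a uniform live state with probability $1-1/(2H)$. Otherwise it is absorbing, and by default $+$ and $-$ are equally likely.

A *cell* is now a pair $(h,s)$ with $s$ live and $h\le\lceil H/2\rceil$. Other live pairs pay nothing. Whatever the agent does, a cell is visited with a fixed probability $\mu\in[\frac1{2(S-2)},\frac1{S-2}]$.

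Fix an integer $n\ge H$ and put $p=(S-2)(A-1)/(50\epsilon K)\le1/50$. In a cell, each action has a bit $\omega_a$ and a level $\ell_a\in\{0,1,2\}$. It pays $\frac12\omega_ap^{\alpha-1}\xi$, where $\xi\sim\mathrm{Ber}(p)$. The level acts in one of two ways.

- If $n^{-\alpha}\ge\sqrt{H/n}$, add an independent reward $\frac14(p')^{\alpha-1}\mathrm{Ber}(\ell_ap')$, where $p'=1/(200n)$.
- Otherwise, which forces $H\ge2$, the probability of $+$ given absorption is $\frac12+\frac{\ell_a}{200}\sqrt{H/n}$.

Minkowski's inequality verifies the moment condition. Up to a term that does not depend on $a$, we have $Q_h^*(s,a)=\Gamma\omega_a+\Delta\ell_a$, where
$$\Gamma=p^\alpha/2,\qquad\Delta\gtrsim\max\{n^{-\alpha},\sqrt{H/n}\}.$$
In the second case this uses $(H-h)/(2H)\ge1/6$.

The laws of $n$ outcomes of an action at levels 0 and 2 are within total variation $0.01$. In the first case the distance is at most $2np'$. In the second, each outcome has KL divergence at most $2\cdot10^{-4}/n$, and Pinsker's inequality applies.

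Draw the parameters independently across cells. Action $A$ has bit 1 and level 1. The other actions have independent fair bits and level 0. Then, with probability $1/2$, one uniform action $a<A$ is raised to level 2.

Expected regret is the expected sum of the action gaps, so it splits over cells. Fix one cell and the parameters of all other cells. Let $\mathsf R$ be the regret in this cell, averaged over its parameters, and let $N_a$ count the plays of $a$ there. Write $\mathbb P_\omega,\mathsf R_\omega$ for the law and cell regret when no action is raised. Write $\mathbb P_{\omega,a},\mathsf R_{\omega,a}$ when $a$ is raised.

**Good actions must be explored.** Put $t=K\mu/4$. By Chebyshev's inequality, the cell has fewer than $2t$ visits with probability at most $0.01$. Under $\mathbb P_\omega$, every action other than $A$ has gap at least $\Delta$. Thus
$$\mathbb P_\omega(N_A<t)\le\mathsf R_\omega/(t\Delta)+0.01.$$
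If $\omega_a=1$, action $A$ has gap $\Delta$ under $\mathbb P_{\omega,a}$. The event $\{N_A\ge t,\ N_a<n\}$ depends on the outcomes of $a$ only through the first $n$. Therefore
$$\mathbb P_\omega(N_A\ge t,\ N_a<n)\le\mathsf R_{\omega,a}/(t\Delta)+0.01.$$
Let $\mathbb P$ draw $\omega$ and $a<A$ uniformly and then run $\mathbb P_\omega$. Adding the two bounds and averaging gives
$$\mathbb P(\omega_a=1,\ N_a<n)\le2\mathsf R/(t\Delta)+0.01.\tag{11}$$

First take $n=\lceil24K/(SA)\rceil$. Markov's inequality gives $\mathbb P(N_a\ge n)\le K\mu/((A-1)n)\le1/4$. The left side of (11) is then at least $1/4$, so $\mathsf R\gtrsim t\Delta$. Summing over the $\Omega(SH)$ cells gives the lower bound $\Omega(\Phi_{\rm t})$.

**Privacy hides the good actions.** Return to general $n$. Under $\mathbb P_\omega$, generate each user by drawing her randomness in advance. Use the same live states and the same absorption time for all action sequences. In our cell, use one coin $\xi$ for all actions. The interaction law is unchanged, because only one action is played per visit.

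Let $I$ be the set of users who visit the cell and have $\xi=1$. Observers do not depend on $\omega$, and $\epsilon\,\mathbb E|I|=\epsilon K\mu p\le(A-1)/50$.

For $a<A$, set $\hat\omega_a=1$ if observers play $a$ in the cell at least $n/2$ times, and $\hat\omega_a=0$ otherwise. Compare the law of $\hat\omega$ under $\omega$ with its law when all $A-1$ bits are zero. Given the users' randomness, Lemma 11 bounds their KL divergence by $\epsilon|I|$. By convexity, the unconditional divergence is at most $(A-1)/50$. Since the bits are independent, the mutual informations satisfy
$$\sum_{a<A}\mathsf I(\omega_a;\hat\omega_a)\le\mathsf I(\omega;\hat\omega)\le(A-1)/50.$$
Pinsker's and Jensen's inequalities give $\mathbb P(\hat\omega_a\ne\omega_a)\ge0.4$.

We bound the two kinds of error. An action with bit 0 has gap at least $\Gamma$, so
$$\mathbb P(\omega_a=0,\ \hat\omega_a=1)\le\frac{4\mathsf R}{(A-1)n\Gamma}.$$
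A user's coin $\xi$ is independent of the history up to and including her action in the cell. The first $n$ plays of $a$ thus include at most $np$ members of $I$ in expectation. By Markov's inequality, $\mathbb P(N_a\ge n,\ \hat\omega_a=0)\le2p\le0.04$. Together with (11),
$$0.4\le\frac{4\mathsf R}{(A-1)n\Gamma}+\frac{2\mathsf R}{t\Delta}+0.05.$$
Hence $\mathsf R\gtrsim\min\{An\Gamma,\ K\Delta/S\}$.

**Choice of $n$.** For $\gamma\in[\epsilon,1]$, take $n=\lceil\gamma K/(SA)\rceil\ge H$. Summing over cells gives the lower bound
$$\Omega\Big(\min\big\{\gamma\Phi_{\rm r},\ (\epsilon/\gamma)^\alpha\Phi_{\rm r}+\Phi_{\rm t}/\sqrt\gamma\big\}\Big).$$
The choice $\gamma=\epsilon^{\alpha/(1+\alpha)}$ yields $\Omega(\epsilon^{\alpha/(1+\alpha)}\Phi_{\rm r})$.

If $(\Phi_{\rm t}/\Phi_{\rm r})^{2/3}\in[\epsilon,1]$, this value of $\gamma$ yields $\Omega(\Phi_{\rm t}^{2/3}\Phi_{\rm r}^{1/3})$. Otherwise $\Phi_{\rm t}^{2/3}\Phi_{\rm r}^{1/3}\le\max\{\epsilon\Phi_{\rm r},\Phi_{\rm t}\}$, which the other two bounds already cover. Taking the largest of the three bounds proves the proposition. ∎

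### E.3 Proof of Theorem 5

The larger of the bounds in Propositions 1 and 2 is $\Omega(\Phi/(\log K)^\alpha)$.

For the upper bound, apply Theorem 4 with $\delta=1/K$. The failure event adds $O(H)$ to the expected regret. If $K\ge S^3A^3H^5/\epsilon^2$, then $S^2A^2H^4/\epsilon\le\Phi_{\rm t}\le\Phi$, so the expected regret is $\tilde O(\Phi)$. ∎
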